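# Outperforming Multiserver SRPT Without Knowing the Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler is usually configured once and must then handle whatever load arrives. Grosof and Hurtado-Lange proved that at every load of the M/G/$k$ queue, some policy has lower mean response time than multiserver SRPT (SRPT-$k$). Their policy is tuned to the arrival rate. We ask what a single policy must remember to outperform SRPT-$k$ at every load.

We study work-conserving policies that know the job size distribution but not the arrival rate, and that retain from earlier busy periods only the lengths of the last $m$ idle periods. When job sizes have finite moments of all orders, the least sufficient $m$ is exactly $3$ for $k\ge3$ and exactly $4$ for $k=2$. With less memory, every policy that differs from SRPT-$k$ is strictly worse than SRPT-$k$ at all sufficiently small loads. Our matching policy works for every job size distribution with finite mean. The moment condition in the lower bound cannot be dropped: for regularly varying job sizes, $m=0$ suffices.

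## 1 Introduction

Good scheduling shortens delays without extra hardware, provided the rule suits the traffic. A scheduler shipped with an operating system, for example, runs unchanged on nearly idle machines and on nearly saturated ones. Much of the appeal of Shortest Remaining Processing Time (SRPT) is that it has nothing to tune. On one server it is optimal for every arrival sequence [15].

On $k\ge2$ servers, SRPT-$k$ runs the $k$ jobs that are closest to completion. Grosof and Hurtado-Lange [7] showed that this policy is never optimal in the M/G/$k$ queue. Their SEK-SMOD policy waits for a state with one large job and $k$ jobs smaller than a threshold $\epsilon$. It then serves the large job in place of a small one. Because $\epsilon$ is computed from the arrival rate $\lambda$, their theorem supplies a different policy for each load.

We determine how far that theorem extends to one policy for all loads. A policy with unlimited memory can learn $\lambda$, so the question is how much evidence it needs. Each idle period is an exact sample of the interarrival distribution. An *$m$-sample policy* is a work-conserving policy that sees the lengths of the last $m$ idle periods and the history of the current busy period. It may depend on $k$ and on the job size distribution, but not on $\lambda$. Let
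$$m_k=\begin{cases}4,&k=2,\\3,&k\ge3.\end{cases}$$

Our contributions are as follows:

1. We prove that if job sizes have finite moments of all orders, then every policy with fewer than $m_k$ samples either coincides with SRPT-$k$ or loses to it at all sufficiently small loads (Theorem 4.1). This covers SEK-SMOD, Practical SEK and SEK-$n$ from [7], under any fixed parameters.
2. We construct Sampled SEK, which uses $m_k$ samples and outperforms SRPT-$k$ at every load in $(0,1)$. It requires only a finite mean job size (Theorem 4.2).
3. We show that for regularly varying job sizes, a zero-sample policy outperforms SRPT-$k$ at every load (Theorem 4.3).

### 1.1 Challenges when the load is unknown

At any fixed load, some zero-sample policy beats SRPT-$k$. A lower bound must therefore compare different loads: a decision that helps at one load is occasionally made by mistake at a much lower one.

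The lower bound must also handle policies quite unlike SEK. A policy may act only after a hundred arrivals. It may also use cheap deviations to steer the system into states where further deviations pay.

The construction has a separate difficulty. A few samples cannot distinguish load $0.99$ from load $0.9999$, so the damage from an unlucky deviation must stay bounded as the load approaches $1$.

### 1.2 Overcoming challenges

We decompose any policy into infinitesimal *swaps*, each of which moves service from a smaller job to a larger one. We price a swap by following the chain of completions that it affects. In light traffic, a swap can pay only if the delayed job is very small. We then show that the leading-order swaps rarely have this property, however the policy steers.

For the construction, we replace the SMOD recovery rule of [7] with a simpler rule that returns the borrowed service. Up to constant factors in each term, a threshold $\epsilon$ then saves at least
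$$\lambda^{2k-1}\big(\lambda\epsilon^k-\epsilon^{2k-1}\big)$$
per busy period.

This expression explains the value of $m_k$. The best threshold makes the bracket of order $\lambda^{2+1/(k-1)}$. With probability of order $\lambda^m$, all $m$ samples are short and the threshold is far too large. This suggests the condition $m>2+1/(k-1)$, which is $m\ge m_k$.

## 2 Prior work

We review multiserver SRPT in Section 2.1, the techniques we build on in Section 2.2, and decisions from samples in Section 2.3.

### 2.1 Multiserver SRPT

SRPT-$k$ is optimal when there are no arrivals [2, 12]. Under a tail condition, it is asymptotically optimal in heavy traffic [8]. Its behavior at moderate load was posed as an open problem in [6].

The SEK idea was introduced in [9]. The closest work to ours is [7], which gave the first proof that SRPT-$k$ can be outperformed. From [7] we take the coupled SRPT-$k$ system, the divergence states, the integrated number difference, and the analysis of a divergence by arrival scenarios.

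Wang and Grosof [16] bound the mean response time of arbitrary policies from below. By [7], any such bound lies strictly below the performance of SRPT-$k$, so it cannot yield Theorem 4.1.

### 2.2 Perturbation and light-traffic analysis

Our marker argument is an instance of infinitesimal perturbation analysis [5]. Its grouping of jobs into blocks of $k$ comes from the batch problem [2].

Comparing policies through a relative value function is standard in Markov decision theory [13]. Such functions are computed for single-server SRPT in [11]. Expanding by the number of arrivals follows the light-traffic method of Reiman and Simon [14].

### 2.3 Decisions from samples

Guarantees from very few samples are familiar in auction theory [3]. In scheduling, Gast, Gaujal and Obrecht [4] use job size samples to approximate the optimal M/G/1 policy. We know of no earlier result on how many samples are needed to outperform SRPT-$k$.

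## 3 Model and definitions

We consider the preempt-resume M/G/$k$ queue with $k\ge2$ and known job sizes $S>0$ of finite mean. We choose units so that each server has speed $1$ and $\mathbb E[S]=1$. At load $\rho$, the arrival rate is then $\lambda=k\rho<k$.

Write $\bar F(y)=\mathbb P(S>y)$ and $M(y)=\mathbb E[\min(S,y)]=\int_0^y\bar F(s)\,ds$. Then
$$y\bar F(y)\le1,\qquad M(1)\min(y,1)\le M(y)\le1.$$

A state $x$ lists the remaining sizes in *decreasing* order, $x_1\ge\dots\ge x_N>0$, followed by zeros. We write $\|x\|$ for the $\ell^1$ norm, and $x\oplus s$ for the state after an arrival of size $s$. Inequalities between states are coordinatewise.

A policy assigns each job a service rate in $[0,1]$, measurably and without knowledge of the future. All policies in this paper are *work-conserving*, meaning that the rates sum to $\min(N,k)$. SRPT-$k$ serves the occupied positions $i>N-k$ and breaks ties in favor of earlier arrivals. It never reverses the priority of two jobs.

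Alongside the system $X(t)$ we run its *twin* $\hat X(t)$, an SRPT-$k$ queue with the same arrivals. Their job counts are $N(t)$ and $\hat N(t)$. An *idle period* is a maximal interval in which both are empty. The intervals in between are *busy periods*. Idle periods have i.i.d. $\mathrm{Exp}(\lambda)$ lengths.

**Definition 3.1.** An *$m$-sample policy* applies the same rule in every busy period. The rule's inputs are:

- the lengths $I=(I_1,\dots,I_m)$ of the last $m$ idle periods;
- a fresh random seed;
- the history of the current busy period, timed from its start.

The rule may depend on $k$ and the distribution of $S$, but not on $\lambda$. We write $|I|=I_1+\dots+I_m$. At startup, the missing samples are drawn independently from $\mathrm{Exp}(\lambda)$.

### 3.1 Defining Sampled SEK

**Definition 3.2.** Let $0<\epsilon\le b/8$. An *$(\epsilon,b)$-divergence state* is a state with
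$$N=k+1,\qquad \epsilon/2\le x_{k+1}\le x_2\le\epsilon,\qquad b/2\le x_1\le b.$$
Suppose the system and its twin are in the same such state. Call the largest job $L$ and the second-largest job $J$. To *diverge* is to carry out four stages:

1. **Borrow.** Until the next arrival or completion, serve $L$ and the $k-1$ smallest jobs.
2. **Copy.** Until the twin completes $J$, serve the same jobs as the twin.
3. **Repay.** Until $J$ completes, serve the same jobs as the twin, with one change. If the twin has an idle server, run $J$ on it. Otherwise, run $J$ in place of $L$ whenever the twin serves $L$.
4. **Resume.** Use SRPT-$k$ for the rest of the busy period.

Let $b_0=\inf\{y:\mathbb P(S\le y)\ge1/2\}$. Then $b_0>0$, $\mathbb P(S\ge b_0)\ge1/2$, and $\mathbb P(3b_0/4<S\le b_0)>0$.

**Definition 3.3.** *Sampled SEK* uses $m_k$ samples and has a parameter $\kappa\in(0,b_0/8]$. At the start of a busy period it sets
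$$\epsilon=\kappa\,(1+|I|)^{-1/(k-1)}.$$
It follows SRPT-$k$, except that it diverges at the first moment, if any, when both of the following hold:

- exactly $k$ jobs have arrived after the opening job;
- the state is an $(\epsilon,b_0)$-divergence state.

### 3.2 Defining performance measures

For a busy period $[0,B]$, the *integrated number difference* is
$$\Delta=\int_0^B\big(\hat N(t)-N(t)\big)\,dt.$$
Under an $m$-sample policy $\pi$, the idle-busy cycles form a stationary, finitely dependent sequence. Suppose that $B$ and the areas under $N$ and $\hat N$ have finite means. The law of large numbers and Little's law then give
$$\mathbb E[T^{\text{SRPT-}k}]-\mathbb E[T^\pi]=\frac{\mathbb E[\Delta]}{1+\lambda\mathbb E[B]},\tag{1}$$
where $T$ denotes response time.

For $\rho<1$, SRPT-$k$ empties almost surely from every state, and its busy periods have finite mean. This standard fact is proved in the appendix of [7] on positive recurrence.

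The mean response time of SRPT-$k$ is also finite. An arrival of size $S$ raises $\sum_i ix_i$ by at most $(N+1)S$, while service lowers this sum at rate at least $kN-k^2$. Hence the mean number of jobs is at most $(k^2+k)/(k-\lambda)$.

### 3.3 Defining lanes, markers and swaps

For a position $i$, define its *block* $q(i)=\lceil i/k\rceil$ and its *lane* $r(i)=i-k(q(i)-1)\in\{1,\dots,k\}$. Let $p(i)=k+1-r(i)$ be the distance from $i$ to the next block.

**Definition 3.4.** Run SRPT-$k$ from state $x$ with a *marker* at an occupied position $i$. The marker moves as follows:

- When a job strictly larger than the marked remaining size arrives, the marker's position increases by $1$.
- When the marked job completes, we count a *hit* and the position decreases by $k$. The marker is removed if its position is no longer positive.

The *marginal cost* $\ell_i(x)$ is the expected number of hits.

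Under any policy, the sorted state is Lipschitz between arrivals. For almost every $t$, the rates $u_i=-dX_i/dt$ lie in $[0,1]$ and sum to $\min(N,k)$. If $N\le k$, they equal the rates $u^0(X)$ that SRPT-$k$ would use. If $N>k$, let
$$D=\sum_{i\le N-k}u_i=\sum_{N-k<j\le N}(1-u_j)\le k.$$

**Definition 3.5.** For $i\le N-k<j\le N$, the *swap* $(i,j)$ *boosts* position $i$ and *holds* position $j$. Its rate is $w_{ij}=u_i(1-u_j)/D$, or zero if $D=0$. Its *order* is $0$ if $q(i)<q(j)$, and is $p(j)$ if $q(i)=q(j)$.

With $\mathbf e_i$ the $i$th unit vector, we have $u=u^0(X)+\sum w_{ij}(\mathbf e_i-\mathbf e_j)$ and $\sum w_{ij}=D$. A swap of positive order has $r(i)<r(j)$, so its order is at most $k-1$. Every swap that holds position $N$ has order $0$.

## 4 Main results

Our lower bound shows that with fewer than $m_k$ samples, any departure from SRPT-$k$ is harmful at low load.

**Theorem 4.1.** *Let $k\ge2$, and suppose $\mathbb E[S^n]<\infty$ for every $n$. Let $\pi$ be a work-conserving $m$-sample policy with $m<m_k$. Then either $X=\hat X$ almost surely at every load, or there is a $\rho_0>0$, depending on $\pi$, such that*
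$$\mathbb E[T^\pi]>\mathbb E[T^{\text{SRPT-}k}]\qquad\text{for all }\rho\in(0,\rho_0).$$

The bound is tight.

**Theorem 4.2.** *For every $k\ge2$ and every job size distribution with finite mean, there is a $\kappa>0$ such that Sampled SEK, which uses $m_k$ samples, satisfies*
$$\mathbb E[T^{\text{Sampled SEK}}]<\mathbb E[T^{\text{SRPT-}k}]\qquad\text{for all }\rho\in(0,1).$$

Some tail condition is necessary in Theorem 4.1. A very long job gives the policy time to observe the arrival rate within one busy period.

**Theorem 4.3.** *Let $k\ge2$, and suppose that $S$ has finite mean and $\bar F$ is regularly varying. Then some zero-sample policy has strictly lower mean response time than SRPT-$k$ for all $\rho\in(0,1)$.*

We prove these theorems in Section 5.4.

### 4.1 Proof outline

The stochastic arguments are in Section 5. They rest on the worst-case lemmas of Section 6, which use nothing from Section 5.

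The lower bound has three steps:

- **Pricing swaps.** A swap of order $p$ that holds a job of size $a\le1$ costs at least $\lambda^p(ca^p-C\lambda)$ per unit of service moved (Lemmas 5.1 and 5.2).
- **Finding the leading term.** A swap of order $p$ made after $\nu$ further arrivals has *level* $\nu+p$. If $d$ is the least level that the policy uses, then misleading samples cost it at least a constant times $\lambda^{m+d}$.
- **Bounding the gains.** Gains require small held jobs, and Lemma 5.3 shows that these are too rare to offset the loss.

For the constructions, Lemma 5.4 bounds the benefit of a divergence and Lemma 5.5 estimates its probability. Both hold uniformly over all loads.

## 5 Stochastic proofs

The letters $c$ and $C$ denote positive constants that may change between formulas. They depend on $k$ and the distribution of $S$. In the lower bound they may also depend on a cutoff $\nu_0$. They never depend on $\lambda$, $\epsilon$, $\delta$ or $\kappa$.

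### 5.1 Marginal costs under SRPT-$k$

Let $N^x(t)$ be the number of jobs under SRPT-$k$ started from $x$. We use the same arrivals for every initial state.

For $x\le x'$, raise the coordinates of $x$ to those of $x'$ one at a time, starting with the first. Lemma 6.1 and monotone convergence give
$$\mathbb E\int_0^\infty\big(N^{x'}(t)-N^x(t)\big)\,dt=\sum_i\int_{x_i}^{x_i'}\ell_i(x_1',\dots,x_{i-1}',s,x_{i+1},\dots)\,ds.\tag{2}$$

**Lemma 5.1 (Marginal costs).** *Let $x$ have $N$ jobs, and let $i\le N$.*

*(a) For all $\lambda<k$,*
$$\ell_i(x)\ge q(i)+e^{-\lambda}\frac{(\lambda M(x_i))^{p(i)}}{p(i)!}.$$

*(b) For $\lambda\le1/12$, we have $\ell_i(x)\le2N$ and $\ell_i(x)\le q(i)+2e^N(4\lambda)^{p(i)}$.*

*Proof.* Let $Z$ count the arrivals that move the marker. The system eventually empties, so the marker is removed, at a position in $(-k,0]$. The number of hits is therefore
$$\Big\lceil\frac{i+Z}k\Big\rceil=q(i)+\sum_{n\ge0}\mathbf 1\{Z\ge p(i)+nk\}.\tag{3}$$

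(a) Let $y(t)$ be the marked remaining size. Arrivals that move the marker have intensity $\lambda\bar F(y(t))$. Before the first hit, $y$ falls from $x_i$ to $0$ at speed at most $1$. The integrated intensity is thus at least $\lambda M(x_i)$.

By the time-change theorem for counting processes, $Z$ stochastically dominates a Poisson variable with mean $\lambda M(x_i)$. Now apply (3).

(b) When the marker is at position $P$, define
$$\Phi=M(y)+\bar F(y)\,v+q(P)-1,\qquad v=\sum_{j\ge P+k}x_j.$$
Initially $\Phi\le1+(N-i)+(i-1)=N$. The quantity $\Phi$ changes in four ways.

- **Service.** If $v>0$, the marked job waits and $v$ falls at rate at least $1$. If $v=0$, then $y$ falls at rate $1$. In both cases $\Phi$ falls at rate at least $\bar F(y)$.
- **An arrival with $S\le y$.** Then $v$ rises by at most $S$, so $\Phi$ rises by at most $\bar F(y)S\le1$.
- **An arrival with $S>y$.** Then $y$ and $v$ are unchanged, so $\Phi$ rises by at most $1$.
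- **A hit.** If the marker survives, then $q(P)$ falls by $1$, $M(y)$ rises by at most $1$, and $v$ remains $0$. Thus $\Phi$ does not rise.

Let $z=1/(4\lambda)\ge3$, and let $Z(t)$ count the moves caused by arrivals up to time $t$. We use $e^s-1\le(e-1)s$ on $[0,1]$, together with $\mathbb E[S]=1$. The drift of $z^{Z(t)}e^{\Phi(t)}$ is then at most
$$z^{Z(t)}e^{\Phi(t)}\,\bar F(y)\,\big[-1+\lambda(e-1)+\lambda(ze-1)\big]\le0.$$
Stopped when the marker is removed, this process is a nonnegative local supermartingale. Since $\Phi\ge0$, we obtain $\mathbb E[z^Z]\le e^N$.

Hence $\mathbb E[Z]\le N$ and $\mathbb P(Z\ge n)\le e^N(4\lambda)^n$. Both claims now follow from (3). ∎

### 5.2 Arbitrary policies in light traffic

In this subsection, $S$ has finite moments of all orders, $\lambda\le1/12$, and an $m$-sample policy is fixed.

Let $S_0,S_1,\dots$ be the sizes of the jobs that arrive from the start of a busy period. *Epoch $\nu$* is the part of the busy period in which exactly $\nu$ jobs have arrived after the opening job.

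Both the system and its twin work at rate at least $1$ when nonempty. Their workloads are therefore at most that of a single server of speed $1$ with the same arrivals. In particular, every time $t$ in epoch $\nu$ satisfies $t\le S_0+\dots+S_\nu$. Moreover,
$$\mathbb P(\text{epoch }\nu\text{ occurs})\le\frac{\lambda^\nu}{\nu!}\,\mathbb E\big[(S_0+\dots+S_{\nu-1})^\nu\big].\tag{4}$$

In a stable M/G/1 queue whose job sizes have all moments finite, the length and job count of a busy period also have all moments finite [10, Chapter 3]. Both quantities increase stochastically with $\lambda$. So every moment of $B$, and of the number of jobs in $[0,B]$, is bounded uniformly in $\lambda\le1/12$. In particular, (1) applies.

For a swap $(i,j)$, let $a=\min(X_j,1)>0$. For a function $f$ of $a$, define
$$\langle f\rangle_{\nu,p}=\mathbb E\int_{\text{epoch }\nu}\ \sum_{(i,j)\text{ of order }p}w_{ij}\,f(a)\,dt,\qquad U_\nu=\langle1\rangle_{\nu,0}.$$

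A time $t$ in epoch $\nu$ is described by $I$, the seed, the sizes $S_0,\dots,S_\nu$, and the gaps $\tau_0,\dots,\tau_\nu$. For $n<\nu$, the gap $\tau_n$ runs from arrival $n$ to arrival $n+1$. The last gap $\tau_\nu$ runs from arrival $\nu$ to $t$.

These data determine the state, the swap rates, and whether $t<B$, in a way that does not involve $\lambda$. Writing out the exponential densities gives
$$\langle f\rangle_{\nu,p}=\lambda^{m+\nu}\int f(a)\,e^{-\lambda(|I|+t)}\,d\mu_{\nu,p},\tag{5}$$
where the measure $\mu_{\nu,p}$ does not depend on $\lambda$. Identity (5) holds at every load.

The *level* of $(\nu,p)$ is $\nu+p$. If some $\mu_{\nu,p}$ is nonzero, let $d$ be the least level at which this happens.

**Lemma 5.2 (Cost of swaps).** *For every $\nu_0$,*
$$-\mathbb E[\Delta]\ge\sum_{\nu\le\nu_0}\sum_{p=0}^{k-1}\lambda^p\langle ca^p-C\lambda\rangle_{\nu,p}-C\lambda^{(\nu_0+1)/2}.$$

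*Proof.* Define
$$V(x)=\mathbb E\int_0^\infty\big(N^x(t)-N^\emptyset(t)\big)\,dt,\qquad G(x)=\lambda\,\mathbb E[V(x\oplus S)-V(x)].$$
By (2) and Lemma 5.1(b), $V$ is nondecreasing and is $2n$-Lipschitz on states with at most $n$ jobs. Hence $0\le V(x)\le2N\|x\|$ and $0\le G(x)\le2\lambda(N+1)$.

**The rate of decrease under SRPT-$k$.** Let $\varphi_hx$ be the state reached from $x$ by SRPT-$k$ after time $h$ without arrivals. Let $X^x(h)$ be the state reached with arrivals. The Markov property gives
$$V(x)=\mathbb E\int_0^h(N^x-N^\emptyset)\,dt+\mathbb E[V(X^x(h))]-\mathbb E[V(X^\emptyset(h))].$$
Condition on zero, one, or more arrivals in $[0,h]$. The bounds on $V$ give $\mathbb E[V(X^x(h))]=V(\varphi_hx)+hG(x)+o(h)$. Therefore
$$\lim_{h\downarrow0}\frac{V(x)-V(\varphi_hx)}h=N+G(x)-G(\emptyset).$$

**Comparison with the twin.** For almost every $t$, define
$$\mathrm{loss}(t)=\lim_{h\downarrow0}\frac{V(X(t+h))-V(\varphi_hX(t))}h.$$
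Between arrivals, $V(X(t))$ is Lipschitz and falls at rate $N+G(X)-G(\emptyset)-\mathrm{loss}$. It starts at $V(S_0)$ and ends at $0$. Its jumps have expected total $\mathbb E\int_0^BG(X)\,dt<\infty$.

Equating the total rise with the total fall gives
$$\mathbb E\int_0^B(N-\mathrm{loss})\,dt=\mathbb E[V(S_0)]+G(\emptyset)\,\mathbb E[B].$$
The twin satisfies the same identity on the same interval, with zero loss. Subtracting,
$$-\mathbb E[\Delta]=\mathbb E\int_0^B\mathrm{loss}(t)\,dt.$$

**Bounding the loss.** Use (2) to compare each of $X(t+h)$ and $\varphi_hX(t)$ with their coordinatewise minimum. The bounds of Lemma 5.1 are continuous in the state for fixed $N$. Letting $h\downarrow0$ therefore gives
$$\mathrm{loss}\ge\sum_{i,j}w_{ij}(\ell_j^--\ell_i^+),$$
where $\ell^-$ is the lower bound in that lemma and $\ell^+$ is either upper bound.

Suppose $N\le\nu_0+1$. A swap of order $0$ has $\ell_j^--\ell_i^+\ge1-C\lambda$. A swap of order $p\ge1$ has $q(i)=q(j)$ and $p(i)\ge p+1$, so $\ell_j^--\ell_i^+\ge\lambda^p(ca^p-C\lambda)$. This accounts for the epochs $\nu\le\nu_0$.

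In later epochs, use $\mathrm{loss}\ge-2kN$. By (4), the moment bounds above and Cauchy–Schwarz, these epochs contribute at least $-C\lambda^{(\nu_0+1)/2}$. ∎

The terms in Lemma 5.2 are negative only where $a^p=O(\lambda)$. We next bound how often this happens.

**Lemma 5.3 (Small jobs are rarely held).** *Let $\nu\le\nu_0$, $p\ge1$ and $0<\epsilon<1$.*

*(a) We always have $\langle\mathbf 1\{a\le\epsilon\}\rangle_{\nu,p}\le C(\lambda^\nu\epsilon+U_\nu)$.*

*(b) If $\nu+p=d$, then $\langle\mathbf 1\{a\le\epsilon\}\rangle_{\nu,p}\le C\lambda^\nu\epsilon^p$.*

*(c) If $k=2$, then*
$$\langle\mathbf 1\{a\le\epsilon\}\rangle_{\nu,1}\le C\Big(\lambda^\nu\epsilon^2+U_\nu+\sum_{\nu'<\nu}\big(U_{\nu'}+\langle1\rangle_{\nu',1}\big)\Big).$$

*Proof.* The total swap rate is at most $k$. It therefore suffices to bound the expected time during which such a swap has positive rate.

(a) At these times $X_N\le\epsilon$. Each coordinate is nonincreasing within an epoch, so the integral of $u_N\mathbf 1\{X_N\le\epsilon\}$ over epoch $\nu$ is at most $(\nu+1)\epsilon$. Also, $1-u_N$ is at most the total rate of order-$0$ swaps. Add these two bounds and use (4).

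(b) If $p=1$, then $\nu<d$ and so $U_\nu=0$. Part (a) gives the claim.

Now let $p\ge2$, and put $s=k+1-p<k$. Almost surely, swaps of level below $d$ have rate zero at almost all times. By Lemma 6.3, throughout epoch $\nu$ we have $X=\hat X$ on the lanes above $s$, and $X\ge\hat X$ on lane $s$.

Consider a swap $(i,j)$ of order $p$ with $X_j\le\epsilon$. Positions $j$ and $j+k$ lie in lane $s$, so
$$\hat X_j\le\epsilon,\qquad \hat X_{j+k}\le X_{j+k}=0.$$
Position $j+p-1$ is the last position of the block containing $i$ and $j$. It is occupied because $N\ge i+k$. It lies in lane $k$, so $\hat X_{j+p-1}=X_{j+p-1}>0$.

Thus the twin is serving $p$ jobs of size at most $\epsilon$, at positions $j,\dots,j+p-1$. The arrival gaps have density at most $\lambda^\nu$. By Lemma 6.2, the expected time in epoch $\nu$ at which this occurs is at most
$$C\lambda^\nu\epsilon^p\,\mathbb E\big[(1+S_0+\dots+S_\nu)^{\nu+1}\big].$$

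(c) For $k=2$, a swap has order $1$ only if $N$ is odd and the swap is $(N-2,N-1)$. If also $a\le\epsilon$, then the state lies in
$$\mathcal R_\epsilon=\{x:N\text{ is odd},\ N\ge3,\ x_{N-1}\le\epsilon\}.$$
Lemma 6.5 bounds the time spent in $\mathcal R_\epsilon$ during epoch $\nu$ by three terms.

The first term is the time the twin would spend in $\mathcal R_\epsilon$ if no further jobs arrived. At such times $t$, the twin serves two jobs of size at most $\epsilon$. Also $t\le S_0+\dots+S_\nu$, by the single-server comparison. Lemma 6.2 therefore bounds the expectation of this term by $C\lambda^\nu\epsilon^2$.

The other two terms give the remaining terms in (c). ∎

### 5.3 Divergences at all loads

We now assume only that $S$ has finite mean, and we allow any $\lambda\in(0,k)$. We take $b=b_0$, or alternatively $b=4b_0$ when $S$ is unbounded. In both cases $\mathbb P(S\ge b)>0$. Throughout, $\epsilon\le b_0/8$.

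**Lemma 5.4 (Benefit of a divergence).** *The stages of Definition 3.2 are feasible and work-conserving. They keep $N\le\hat N+1$, and the system is empty whenever the twin is. Conditionally on the history up to a divergence,*
$$\mathbb E[\Delta]\ge c\lambda^k\epsilon-C\lambda^{k-1}\epsilon^k.$$

*Proof.* Start the clock at the divergence. We use the following notation:

- $h\le\epsilon$ is the length of the Borrow stage;
- $\theta$ is the time at which the Repay stage ends;
- $g\le h$ is the time during Repay for which $J$ runs on a server that the twin leaves idle;
- $R$ is the time during Repay for which $J$ waits.

**Feasibility.** Until $\theta$, all jobs other than $J$ and $L$ receive the same service in both systems.

While the twin holds $J$, it serves $L$ only when it also serves $J$. During Repay, the twin serves $L$ only when our system serves $J$. So the twin gives $L$ at most $2\epsilon$ service before $\theta$. Our system gives $L$ at most $h$ more than that.

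Hence $L$ has remaining size at least $b/2-3\epsilon\ge b/8$ in both systems until $\theta$, and the stages are feasible. In each stage, either all servers are busy or all jobs are served.

At time $\theta$ the systems agree, except that our copy of $L$ is shorter by $g$. By Lemma 6.1, $X\le\hat X$ for the rest of the busy period. This proves the first two sentences of the lemma.

**Accounting.** Before $\theta$, the job counts differ only during Repay. That stage lasts $h+R$, and our system has one extra job throughout it.

After $\theta$, we apply (2). Every marginal cost is at least $1$, so the conditional expected contribution to $\Delta$ is at least $g$.

With probability at least $e^{-2\lambda\epsilon}$, no job arrives before $\theta$. In that case $g=h\ge\epsilon/2$, and $L$ is alone in both systems at time $\theta$. Since $p(1)=k$, Lemma 5.1(a) improves the contribution after $\theta$ to at least $g(1+c\lambda^k)$. Thus
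$$\mathbb E[\Delta]\ge c\lambda^k\epsilon-\mathbb E[h-g]-\mathbb E[R].\tag{6}$$

**Few early arrivals.** Let $K$ count the arrivals in $(0,t_0]$, where $t_0=(k+1)\epsilon$. Suppose $K\le k-1$.

In the twin, $J$ waits only while some new job of size below $\epsilon$ is in service. The twin therefore completes $J$, and the $k-1$ smaller original jobs, by time $k\epsilon$. From that completion until $t_0$, it holds at most $K+1\le k$ jobs.

Hence $R=0$. If $K\le k-2$, the twin also has an idle server throughout Repay, so $g=h$. Therefore
$$\mathbb E[h-g]\le\epsilon\,\mathbb P(K\ge k-1)\le C\lambda^{k-1}\epsilon^k.$$

**Many early arrivals.** We always have $R\le T_L$, where $T_L$ is the time at which the twin completes $L$. We bound $T_L$ by a tagged-job argument, as in [8].

While $L$ waits, all $k$ servers work on the original small jobs or on later arrivals of size below $b$. So for $t\le T_L$,
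$$t\le b+\epsilon+\frac1k\sum_{\text{arrivals in }(0,t]}S\,\mathbf 1\{S<b\}.$$
The last term grows at mean rate at most $\sigma=\mathbb E[S\mathbf 1\{S<b\}]<1$, whatever the load.

Condition on the history up to $t_0$, apply Wald's identity at the stopping time $\max(t_0,\min(T_L,n))$, and let $n\to\infty$. This gives
$$\mathbb E[T_L\mid\text{history up to }t_0]\le\frac{t_0+b+\epsilon+Kb/k}{1-\sigma}\le C(1+K).$$
Consequently,
$$\mathbb E[R]\le C\,\mathbb E[(1+K)\mathbf 1\{K\ge k\}]\le C(\lambda\epsilon)^k\le C\lambda^{k-1}\epsilon^k.$$
Substituting both bounds into (6) completes the proof. ∎

**Lemma 5.5 (Probability of a divergence).** *Start SRPT-$k$ with a single job, in one of two cases:*

*(A) the job's size is distributed as $S$, and $b=b_0$;*

*(B) the job's remaining size is $b=4b_0$.*

*Let $Q$ be the probability of reaching an $(\epsilon,b)$-divergence state while exactly $k$ further jobs have arrived. Then*
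$$c\lambda^k\epsilon^{k-1}\le Q\le C\lambda^k\epsilon^{k-1}.$$

*Proof.* **Upper bound.** From a divergence state, SRPT-$k$ without further arrivals serves $k$ jobs of size at most $\epsilon$ for at least $\epsilon/2$ time.

Fix the $k+1$ sizes, with sum $\Sigma$, and apply Lemma 6.2 with $\nu=n=k$. The gaps $(\tau_0,\dots,\tau_{k-1})$ that permit a divergence form a set of measure at most $(2/\epsilon)\,C\Sigma\epsilon^k$. Their density is at most $\lambda^k$, and $\mathbb E[\Sigma]<\infty$.

**Lower bound.** Call $k$ jobs, with arrival times $t_i$ and sizes $s_i\in(3b_0/4,b_0]$, a *bunch* if for $i=2,\dots,k$,
$$s_i\le s_1\qquad\text{and}\qquad t_1+s_1<t_i+s_i<t_1+s_1+\epsilon/2.$$
Given the sizes and $t_1$, this confines each other arrival time to an interval of length $\epsilon/2$ inside $(t_1,t_1+b_0/2)$.

Suppose the bunch is served without interruption. Its remaining sizes all exceed $\epsilon$ at time $t_1+5b_0/8$. At some later time they all lie in $[\epsilon/2,\epsilon]$.

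In case (A), let the initial job begin a bunch at $t_1=0$. Let one more job, of size in $(3b_0/4,b_0]$, arrive during $(b_0/2,5b_0/8)$. It is larger than every job present, so it waits.

In case (B), let a bunch arrive with $t_1\in(0,b_0)$. When its last member arrives, the initial job has remaining size in $[b/2,b]$ and begins to wait.

In both cases, require that no other job arrive before time $3b_0$. A divergence state is then reached. Each of these events has probability at least $ce^{-3\lambda b_0}\lambda^k\epsilon^{k-1}$, and $e^{-3\lambda b_0}\ge e^{-3kb_0}$. ∎

Consider a policy that diverges at the first opportunity described in Lemma 5.5. Use the lower bound on $Q$ for the positive term in Lemma 5.4, and the upper bound for the negative term. For all $\lambda\in(0,k)$ and $\epsilon\le b_0/8$, we obtain
$$\mathbb E[\Delta]\ge\lambda^{2k-1}\big(c\lambda\epsilon^k-C\epsilon^{2k-1}\big).\tag{7}$$
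By Lemma 5.4, the busy periods of such a policy are those of the twin, and (1) applies at every load.

### 5.4 Proofs of the main results

*Proof of Theorem 4.1.* A policy may ignore some of its samples, so we may assume $m=m_k-1$. Thus $m=2$ if $k\ge3$, and $m=3$ if $k=2$.

If every $\mu_{\nu,p}$ is zero, then by (5) no swaps occur at any load. Lemma 6.4 then gives $X=\hat X$.

Otherwise, apply Lemma 5.2 with $\nu_0=2(m+d)+1$. Its remainder is $o(\lambda^{m+d})$ as $\lambda\to0$. We treat the higher levels first, and then level $d$.

**Levels above $d$.** Let $p\ge1$. The integrand $ca^p-C\lambda$ is negative only when $a\le(C\lambda/c)^{1/p}$. Lemma 5.3(a) therefore gives
$$\lambda^p\langle ca^p-C\lambda\rangle_{\nu,p}\ge-C\lambda^{\nu+p+1+1/p}-C\lambda^2U_\nu.$$
The first term is $o(\lambda^{m+d})$ whenever $\nu+p\ge d+m-1$. For $k\ge3$, this covers every level above $d$.

For $k=2$, only $(\nu,p)=(d,1)$ remains. Lemma 5.3(c) bounds its contribution below by
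$$-C\lambda^{d+4}-C\lambda^2U_d-C\lambda^2\langle1\rangle_{d-1,1}.$$
The first term is $o(\lambda^{m+d})$. We absorb the last term into the $(d-1,1)$ term of Lemma 5.2 by enlarging $C$.

Likewise, we absorb every term $C\lambda^2U_\nu$ into the order-$0$ term $(c-C\lambda)U_\nu$. For small $\lambda$, the order-$0$ terms remain nonnegative, so we may drop those above level $d$. We are left with
$$-\mathbb E[\Delta]\ge\sum_{\nu+p=d}\lambda^p\langle ca^p-C\lambda\rangle_{\nu,p}-o(\lambda^{m+d}).\tag{8}$$

**Level $d$.** Fix the constants $c$ and $C$ in (8). For $\nu+p=d$, let
$$A_{\nu,p}=\int a^p\,d\mu_{\nu,p}\in[0,\infty].$$
We claim that
$$\liminf_{\lambda\to0}\lambda^{-m-\nu}\langle ca^p-C\lambda\rangle_{\nu,p}\ge\frac c2A_{\nu,p}.\tag{9}$$

With $\eta=2C/c$, we have
$$ca^p-C\lambda\ge\frac c2a^p-C\lambda\,\mathbf 1\{a^p\le\eta\lambda\}.$$
By (5) and monotone convergence, $\lambda^{-m-\nu}\langle a^p\rangle_{\nu,p}\to A_{\nu,p}$. If $p=0$, the indicator vanishes for small $\lambda$, and (9) follows.

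Now let $p\ge1$. For $\delta>0$, define
$$E_\delta(\lambda)=\lambda^{1-m-\nu}\big\langle\mathbf 1\{a^p\le\delta\lambda\}\big\rangle_{\nu,p}.$$
If $k\ge3$, apply Lemma 5.3(b). If $k=2$, apply Lemma 5.3(c), in which all swap terms on the right have level below $d$ and vanish. In either case,
$$E_\delta(\lambda)\le C'\delta^{m-1}\qquad\text{whenever }\delta\lambda<1.$$
In particular $E_\eta(\lambda)$ stays bounded as $\lambda\to0$. This proves (9) when $A_{\nu,p}=\infty$.

When $A_{\nu,p}<\infty$, split the indicator at $a^p=\delta\lambda$. Identity (5) gives
$$E_\eta(\lambda)\le C'\delta^{m-1}+\frac1\delta\int a^p\,\mathbf 1\{a^p\le\eta\lambda\}\,d\mu_{\nu,p}.$$
The integral tends to $0$ by dominated convergence. Since $\delta$ is arbitrary, $E_\eta(\lambda)\to0$. This proves (9).

Because $a>0$, at least one $A_{\nu,p}$ at level $d$ is positive. Combining (8) and (9),
$$\liminf_{\lambda\to0}\frac{-\mathbb E[\Delta]}{\lambda^{m+d}}>0.$$
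The theorem follows from (1). ∎

*Proof of Theorem 4.2.* The samples are independent of the arrivals in the current busy period, so (7) holds conditionally on $I$.

Let $\beta=k/(k-1)$ and $\xi=\lambda|I|$. The variable $\xi$ has the $\mathrm{Gamma}(m_k,1)$ distribution at every load. Since $\lambda<k$,
$$\kappa^{k-1}\frac\lambda{k+\xi}\le\epsilon^{k-1}\le\kappa^{k-1}\frac\lambda\xi.$$
Averaging (7) over the samples gives
$$\mathbb E[\Delta]\ge\lambda^{2k+\beta}\kappa^k\Big(c\,\mathbb E[(k+\xi)^{-\beta}]-C\kappa^{k-1}\,\mathbb E[\xi^{-\beta-1}]\Big).$$
The last expectation is finite because $m_k>\beta+1$. The bracket does not depend on $\lambda$, and it is positive for small enough $\kappa$. Now apply (1). ∎

*Proof of Theorem 4.3.* Let $\bar F$ have index $-\alpha$. The mean is finite, so $\alpha\ge1$. Fix an integer $j>\alpha+3$, and set $b=4b_0$ and $y_0=\max(1,4jb)$.

**The policy.** Let $Y$ be the size of the opening job. The policy starts with SRPT-$k$. It becomes *armed* at time $Y-b$ if all of the following hold:

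- $Y\ge y_0$;
- exactly $j$ other jobs have arrived;
- the opening job is alone, with remaining size $b$.

Once armed, the policy sets $\epsilon=\kappa Y^{-1/(k-1)}$, where $\kappa\le b_0/8$. It then diverges at the first opportunity described in Lemma 5.5(B). This is a zero-sample policy.

**The probability of arming.** Given $Y\ge y_0$, this probability lies between $c(\lambda Y)^je^{-\lambda Y}$ and $C(\lambda Y)^je^{-\lambda Y}$. The upper bound follows from the Poisson probability of $j$ arrivals.

For the lower bound, divide $[0,Y/2]$ into $2j$ equal intervals, each of length at least $b$. Require one arrival of size at most $b$ in each odd-numbered interval, and no other arrivals before time $Y-b$. At most two jobs are then present at once. No job waits, so the policy becomes armed.

**The net benefit.** Let $H_s(\lambda)=\mathbb E[S^se^{-\lambda S}\mathbf 1\{S\ge y_0\}]$ and $\gamma=j-k/(k-1)$. Then $\gamma-1>\alpha$. By (7),
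$$\mathbb E[\Delta]\ge\lambda^{2k-1+j}\kappa^k\big(c\lambda H_\gamma(\lambda)-C\kappa^{k-1}H_{\gamma-1}(\lambda)\big).$$

For $s>\alpha$, Karamata's theorems on truncated moments and Laplace transforms [1, Sections 1.6–1.7] give
$$H_s(\lambda)\sim\alpha\,\Gamma(s-\alpha)\,\lambda^{-s}\bar F(1/\lambda)\qquad\text{as }\lambda\to0.$$
So the ratio $H_{\gamma-1}(\lambda)/(\lambda H_\gamma(\lambda))$ has a finite limit at $0$. It is continuous on $(0,k]$, and hence bounded there.

One small $\kappa$ therefore makes $\mathbb E[\Delta]$ positive at every load. Now apply (1). ∎

## 6 Worst case proofs

The results in this section are deterministic. Section 6.1 concerns SRPT-$k$ alone. Section 6.2 compares an arbitrary work-conserving policy with its twin.

### 6.1 SRPT-$k$ worst case lemmas

SRPT-$k$ serves position $i$ exactly when $x_i>0$ and $x_{i+k}=0$. Between arrivals, each lane therefore evolves on its own, with its last positive entry falling at rate $1$.

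Write $W_i=x_i+x_{i+k}+x_{i+2k}+\cdots$ and $x_0=\infty$. Without arrivals, position $i$ completes at time $W_i$. Service for time $t$ and an arrival of size $s$ act by
$$(\varphi_tx)_i=\min\big(x_i,(W_i-t)^+\big),\qquad (x\oplus s)_i=\max\big(x_i,\min(s,x_{i-1})\big).\tag{10}$$

**Lemma 6.1 (The marker gives the derivative).** *Fix an arrival sequence.*

*(a) SRPT-$k$ preserves the order $x\le x'$.*

*(b) For each horizon $t^*$, the cost $\int_0^{t^*}N^x(t)\,dt$ is continuous and piecewise affine on states with at most a given number of jobs.*

*(c) Suppose that $x_{i-1}>x_i>0$ and that no completion coincides with an arrival. Then the right derivative of this cost in $x_i$ equals the number of hits in $[0,t^*)$ of a marker started at $i$.*

For each fixed $x$, Poisson arrivals satisfy the non-coincidence condition almost surely. By Fubini's theorem, this suffices for (2).

*Proof.* Both maps in (10) are nondecreasing, continuous and piecewise affine. An interval of length $t$ without arrivals contributes $\sum_j\min(W_j,t)$ to the cost. This proves (a) and (b).

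For (c), compare the trajectories from $x$ and from $x+h\mathbf e_i$, for sufficiently small $h>0$. We show by induction that just before and just after each arrival, they differ by $h\mathbf e_P$, where $P$ is the marker's position. Once the marker is removed, they agree.

At the start of an interval without arrivals, the perturbation adds $h$ to $W_P,W_{P-k},\dots$ and leaves the other $W_j$ unchanged. Each of these completion times that falls inside the interval is a hit, and each adds $h$ to the cost. By (10), the perturbation ends the interval at the first of the positions $P,P-k,\dots$ that has not completed. If there is none, it disappears.

An arrival strictly larger than $x_P$ shifts the perturbed entry to position $P+1$. Any other arrival leaves it at $P$.

These are exactly the marker's rules. There are finitely many arrivals before $t^*$, so one small range of $h$ works throughout. ∎

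The next lemma shows that several jobs rarely approach completion together. It holds for every choice of sizes, so the job size distribution may have atoms.

**Lemma 6.2 (Near-ties are rare).** *Fix sizes $s_0,\dots,s_\nu$ with sum $\Sigma$. For $\tau\in[0,\infty)^{\nu+1}$, let job $i$ arrive at time $\tau_0+\dots+\tau_{i-1}$ to an initially empty SRPT-$k$ queue. Put $t=\tau_0+\dots+\tau_\nu$, and let $n\le\nu+1$.*

*Consider the set of $\tau$ for which $t\le\Sigma$ and at least $n$ jobs in service at time $t$ have remaining size at most $\epsilon$. Its Lebesgue measure is at most $C_\nu\Sigma^{\nu+1-n}\epsilon^n$, where $C_\nu$ depends only on $\nu$ and $k$.*

*Proof.* List the arrivals and completions up to time $t$, processing simultaneous events one at a time. Each event begins a *phase*, possibly of length zero. At most one job enters service at each event.

The *pattern* records the sequence of events and the set of jobs served in each phase. The number of patterns is bounded in terms of $\nu$. Fix a pattern and a choice of the $n$ small jobs. If the pattern has $f$ completions, then it has $\nu+1+f$ phases.

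Each job that has entered service has a first phase of service, and different jobs have different first phases. The job's attained service is the length of that phase plus the lengths of some later phases.

Take the phase lengths as variables, and replace the length of each first phase by the attained service of its job. This change of variables is linear and triangular with unit diagonal. It depends only on the pattern.

Of the new variables, $f$ are fixed, because they equal the sizes of completed jobs. The other $\nu+1$ lie in $[0,\Sigma]$, and $n$ of them are confined to intervals of length $\epsilon$.

Each $\tau_i$ is a sum of phase lengths. So $\tau$ is an affine function of the $\nu+1$ free variables, with a linear part that depends only on the pattern. The relevant $\tau$ therefore lie in the image, under this affine map, of a box of volume $\Sigma^{\nu+1-n}\epsilon^n$. Sum over the patterns and the choices of small jobs. ∎

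### 6.2 Worst case lemmas for arbitrary policies

We consider one busy period, so $X(0)=\hat X(0)$. As before, epoch $\nu$ begins with the $\nu$th arrival after the opening job.

A swap of high order touches only low-numbered lanes. We first show that its effect spreads by at most one lane per arrival.

**Lemma 6.3 (Limits on steering).** *Let $\nu<d$. Suppose that in each epoch $\nu'\le\nu$, swaps of order below $d-\nu'$ have rate zero almost everywhere. Put $s=k+1-d+\nu$. Then throughout epoch $\nu$,*
$$X_i=\hat X_i\ \text{ if }r(i)>s,\qquad X_i\ge\hat X_i\ \text{ if }r(i)=s.$$

*Proof.* We prove the claim for each epoch $\nu'\le\nu$ in turn, with $s'=k+1-d+\nu'\le k$ in place of $s$. It holds at time $0$.

A swap in epoch $\nu'$ has order at least $d-\nu'\ge1$. It therefore holds a position in a lane at most $s'$, and boosts a position in a strictly lower lane. While $s'\le1$ no swap is possible, and $X=\hat X$.

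**Service.** Lanes above $s'$ are neither held nor boosted, so they evolve exactly as in the twin.

Lane $s'$ is never boosted. Only its last positive entry moves, at rate at most $1$. After time $t$, this lane has therefore followed the SRPT-$k$ dynamics for some time $t'\le t$. By (10), $\varphi_tx$ is nondecreasing in $x$ and nonincreasing in $t$. So the inequality on lane $s'$ persists.

**Arrivals.** Let $1\le s'<k$. By (10), the new entry at position $i$ is a nondecreasing function of the old entries at $i$ and $i-1$.

If $r(i)>s'+1$, both old entries agree with the twin's, so the new entry does too. If $r(i)=s'+1$, both old entries are at least the twin's, so the new entry is too. This is the claim with $s'+1$ in place of $s'$. ∎

**Lemma 6.4 (Distance to the twin).** *At all times,*
$$\|X(t)-\hat X(t)\|\le2\int_0^t\sum_{i,j}w_{ij}(t')\,dt'.$$

*Proof.* Sorting does not increase $\ell^1$ distance, so a common arrival does not either. Between arrivals, for almost every $t$,
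$$\frac d{dt}\|X-\hat X\|\le2\sum_{i,j}w_{ij}+\sum_i\operatorname{sign}(X_i-\hat X_i)\big(u_i^0(\hat X)-u_i^0(X)\big).$$
We show that the last sum is nonpositive. It is symmetric in the two states, so assume $N\ge\hat N$.

A position served by $u^0(X)$ but not by $u^0(\hat X)$ is empty in $\hat X$, and contributes $-1$. There are at most as many positions served only by $u^0(\hat X)$. Each of those contributes at most $1$. ∎

For two servers we need a sharper statement. Recall that $\mathcal R_\epsilon$ is the set of states with $N\ge3$ odd and $x_{N-1}\le\epsilon$.

**Lemma 6.5 (Two servers).** *Let $k=2$. The time that $X$ spends in $\mathcal R_\epsilon$ during epoch $\nu$ is at most the sum of:*

1. *the time the twin would spend in $\mathcal R_\epsilon$ from the start of the epoch, if no further jobs arrived;*
2. *$C_\nu$ times the integrated rate of order-$0$ swaps in epoch $\nu$;*
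3. *$C_\nu$ times the integrated rate of all swaps in earlier epochs.*

*Proof.* Without arrivals, SRPT-2 has $n$ jobs during $[W_{n+1},W_n)$. In that interval, position $n-1$ has size $W_{n-1}-t$. So the total time it spends in $\mathcal R_\epsilon$ is
$$\Psi(x)=\sum_{n\ge3\text{ odd}}\big(W_n-\max(W_{n+1},\,W_{n-1}-\epsilon)\big)^+.$$
On vectors with $\nu+1$ coordinates, this formula is Lipschitz with a constant that depends only on $\nu$.

First remove the order-$0$ swaps from the rate vector $u$. The only possible remaining swap is $(N-2,N-1)$ with $N$ odd.

Under these rates, $W_n$ falls at rate at least $1$ for odd $n\le N$, and at rate at most $1$ for even $n$. Hence no term of $\Psi$ increases. In $\mathcal R_\epsilon$, the term $n=N$ equals $x_N$ and falls at rate $1$.

Now restore the order-$0$ swaps, whose total rate we call $w^0$. This changes $u$ by at most $2w^0$ in norm. For almost every $t$ in the epoch, we therefore have
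$$\frac d{dt}\Psi(X(t))\le-\mathbf 1\{X(t)\in\mathcal R_\epsilon\}+C_\nu w^0(t).$$
Integrate over the epoch and use $\Psi\ge0$. At the start of the epoch, $\Psi(X)\le\Psi(\hat X)+C_\nu\|X-\hat X\|$. Lemma 6.4 bounds this distance, which completes the proof. ∎

## 7 Discussion of practical considerations

### 7.1 Fixed thresholds

Suppose job sizes have finite moments of all orders. By Theorem 4.1, any fixed-parameter version of SEK that actually departs from SRPT-$k$ loses at low enough load. This is consistent with the simulations in [7], which use loads of at least $0.75$.

Light traffic is the only obstruction. By (7), our divergence rule with a constant threshold $\epsilon\le b_0/8$ outperforms SRPT-$k$ whenever $(C/c)\epsilon^{k-1}<\lambda<k$. A designer who knows any positive lower bound on the load therefore needs no samples.

### 7.2 Size of the effects

Our theorems determine the sign of the difference from SRPT-$k$. The guaranteed margins are small: for Sampled SEK we prove a saving of a constant times $\lambda^{2k+k/(k-1)}$ per busy period. We chose the divergence rule to keep the proof short, and we have not optimized its constants.

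## 8 Conclusion

For job sizes with finite moments of all orders, a work-conserving policy can outperform SRPT-$k$ at every load using three samples of the interarrival time when $k\ge3$, and four when $k=2$. With fewer samples, every policy that departs from SRPT-$k$ loses in light traffic. For regularly varying job sizes, no samples are needed.

Two questions remain open. The first is the number of samples needed when the job size has an infinite moment but its tail is not regularly varying. The second is what a policy must remember when the job size distribution is also unknown.
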